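# BREAK-EVEN OBSERVATIONS FOR TWO-ARMED DIRICHLET BANDITS WITH A LONG HORIZON

Claude

*Autonomous unpublished manuscript*

Two independent arms have Dirichlet process priors, and the expected sum of $n$ observations is to be maximized. It is known that an arm should be kept when it yields more than a "break-even observation." We ask what happens to this number as $n\to\infty$. We find its asymptotic behavior, with exact constants, for identical arms with bounded, light or heavy tails, and for different arms with power-law behavior at a finite endpoint. We also find the limit of the exactly optimal strategy. Under a common prior with no atom at the top of its support and a mild tail condition, the arms are sampled in pairs, whatever is observed. The order within a pair is decided by the product of the shortfalls from the top if the support is bounded, and by the posterior means if the upper tail is unbounded and light.

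*AMS subject classifications.* Primary 62L05; secondary 62C10.

*Key words and phrases.* Two-armed bandits, Dirichlet process prior, break-even observation, long horizon.

**1. Introduction.** One of two independent arms is selected at each of $n$ stages. Given $P_i$, the observations on arm $i$ are i.i.d. with distribution $P_i$. We write $X_k$ and $Y_k$ for the results of the $k$th selections of arms 1 and 2. The discount sequence is the uniform one, $A_n=(1,\dots,1,0,\dots)$, so a strategy is optimal if it maximizes the expected sum of the $n$ observations. An arm is *uniquely optimal* if every optimal strategy begins with it.

Each $P_i$ is a Dirichlet process [Ferguson (1973)] with parameter $\alpha_i=M_iF_i$. Here $0<M_i<\infty$, and $F_i$ is a distribution with finite mean $\mu_i$. An observation $x$ changes $\alpha_i$ to $\alpha_i+\delta_x$. Let $\Delta(\alpha_1,\alpha_2;A_n)$ be the best expected payoff starting with arm 1 minus the best starting with arm 2.

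Chattopadhyay (1994, Theorem 2.2) proved that there is a number $c_n=c(\alpha_1,\alpha_2;A_{n+1})$ such that

$$\Delta(\alpha_1+\delta_x,\alpha_2;A_n)\ge0\ \text{ for }x\ge c_n,\qquad \Delta(\alpha_1+\delta_x,\alpha_2;A_n)\le0\ \text{ for }x\le c_n .$$

These break-even observations determine the optimal strategy after its first selection. Chattopadhyay tabulated them for three stages and noted that they are very hard to compute for long horizons. We ask whether they have a simple form in the limit. Our results hold for any choice of $c_n$ with the displayed property.

For identical arms we locate $c_n$ by an equation that involves no dynamic programming (Theorem 3.2). For instance, if $\alpha_1=\alpha_2=MF$, then

$$1-c_n\sim\Big[\frac{(M+1)(M+2)}{2e^Mn}\Big]^{1/(M+2)}$$

when $F$ is uniform on $[0,1]$, and $c_n\sim\sqrt{2\log n}$ when $F$ is standard normal. For different arms whose supports have the same finite top $U$, the break-even observation can tend to $U$, to $-\infty$, or to a root of an explicit quadratic (Theorem 3.3).

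The optimal strategy also has a limit (Theorem 3.1). Suppose the arms share a prior with no atom at $U\le\infty$. Under a mild tail condition, the arm with fewer observations is uniquely optimal for all large $n$. If the counts are equal and $U<\infty$, the optimal arm is the one with the smaller value of

$$(U-\text{posterior mean})\prod_i\,(U-i\text{th observation}).$$

If the counts are equal and the upper tail is unbounded and light, it is the one with the larger posterior mean. These results come from a sufficient condition for optimality that holds at finite $n$ and assumes no regularity of the priors (Theorem 2.1).

Dirichlet bandits were introduced by Clayton and Berry (1985), with one arm known. Yu (2011) proved monotonicity of the optimal payoff in $F_i$ and $M_i$, and a lower bound for the one-armed break-even observation. Peluso, Mira and Muliere (2017) extended the existence results to censored data. These papers do not give the behavior of $c_n$ for large $n$. The closest result in spirit is Kelly's (1981): for Bernoulli arms and a geometric discount factor tending to 1, the optimal strategy tends to a least-failures rule. Berry (1972) conjectured a similar rule for long finite horizons; see Jacko (2019). Kelly uses the index theorem of Gittins and Jones (1974), which fails for a finite horizon. Bernoulli arms have an atom at the top and are outside the scope of our limit theorems. Work on asymptotically optimal strategies, such as Lai (1987), does not say which arm is exactly optimal.

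Two of our ideas are borrowed. Proposition 2.2 adapts the interchange argument behind the index theorem, and the level $z_t$ of Section 3 is an analogue of Weitzman's (1979) reservation value. The main work is to control the error caused by the finite horizon, which is done in Section 2 and the Appendix. Section 3 contains the limit theorems.

**2. A sufficient condition for an arm to be optimal.** Consider first one arm, with parameter $\alpha=MF$, prior mean $\mu$ and observations $X_1,X_2,\dots$. Put $\theta=\theta_\alpha=\int x\,dP(x)$ and $\bar F(z)=F((z,\infty))$. Define $G_\alpha(z)=E(\theta-z)^+$ and, for $z>\mu$,

$$g_\alpha(z)=E[(\theta-z)^+;X_1>z],\qquad d_\alpha(z)=z-\mu,\qquad R_\alpha(z)=\frac{g_\alpha(z)}{d_\alpha(z)} .$$

Thus $g_\alpha(z)=\int_{(z,\infty)}G_{\alpha+\delta_x}(z)\,dF(x)$ and $g_\alpha(z)\le G_\alpha(z)\le E(X_1-z)^+$. The functions $g_\alpha$ and $R_\alpha$ are nonincreasing and right-continuous. A subscript $i$ stands for $\alpha_i$. In this section and the Appendix, $C$ denotes constants that depend only on the total masses of the parameters.

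If $V\sim\mathrm{Beta}(M,1)$ is independent of $P$, then $(1-V)\delta_x+VP$ is a Dirichlet process with parameter $\alpha+\delta_x$. Hence

$$\theta_{\alpha+\delta_x}\overset{d}{=}x-V(x-\theta_\alpha).\tag{2.1}$$

Direct integration gives

$$E\big(x-V(x-y)-z\big)^+=\frac{(x-z)^{M+1}}{(M+1)(x-y)^M},\qquad y\le z<x,\tag{2.2}$$

and so, by Jensen's inequality,

$$G_{\alpha+\delta_x}(z)\ge\frac{(x-z)^{M+1}}{(M+1)(x-\mu)^M},\qquad \mu\le z<x.\tag{2.3}$$

Let $h_n(\alpha;\lambda)$ be the maximum of $E[T(\theta-\lambda)]$ over stopping times $0\le T\le n$, and let $h_n^*(\alpha;\lambda)$ be the maximum over $1\le T\le n$. Then $h_0=0$, $h_n=\max(0,h_n^*)$ and

$$h_n^*(\alpha;\lambda)=\mu-\lambda+E\,h_{n-1}(\alpha+\delta_{X_1};\lambda).\tag{2.4}$$

The value $h_n$ is attained by $T_\lambda$, the first $k\ge0$ with $h_{n-k}(\alpha+\sum_1^k\delta_{X_i};\lambda)=0$. This rule does not stop before $n$ while the posterior mean exceeds $\lambda$. As a function of $\lambda$, $h_n^*$ is continuous and decreases strictly to $-\infty$, while $h_n$ is convex with subgradient $-ET_\lambda$. Therefore

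$$h_n(\alpha;a)-h_n(\alpha;b)=\int_a^bET_\lambda\,d\lambda .\tag{2.5}$$

PROPOSITION 2.1. *Let $z>\mu$, and evaluate all functions at $z$.*

(i) *If $x\le z$, then $g_{\alpha+\delta_x}\le\frac M{M+2}g_\alpha$ and $R_{\alpha+\delta_x}\le\frac{M+1}{M+2}R_\alpha$.*

(ii) *Let $\tau$ be the first $k$ with $X_k>z$. For every stopping time $1\le S\le\infty$,*
$$E[(\theta-z)^+;\tau\le S]\le g_\alpha\,E\min(S,M+1).$$
*In particular, $G_\alpha\le(M+1)g_\alpha$.*

(iii) *If $nR_\alpha\le\frac{M+2}{M+1}$, then $h_{n-1}(\alpha+\delta_x)=0$ for all $x\le z$, and $h_n^*(\alpha)\le ng_\alpha-d_\alpha$.*

(iv) *We have $h_{n+1}\le h_n+G_\alpha$. If $h_n^*\ge0$, then $h_{n+1}^*\ge h_n+d_\alpha/n$.*

PROOF. (i) By (2.1), $G_{\alpha+\delta_u+\delta_x}\le\frac{M+1}{M+2}G_{\alpha+\delta_u}$. Integrate over $u>z$ against $\alpha/(M+1)$, and note that $d_{\alpha+\delta_x}\ge Md_\alpha/(M+1)$.

(ii) Almost surely $\tau<\infty$ on $\{\theta>z\}$. Conditioning on the first $k$ observations and applying (i) $k$ times gives

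$$E[(\theta-z)^+;\tau=k+1\le S]\le g_\alpha\frac{M(M+1)}{(M+k)(M+k+1)}\Pr(S>k).$$

The fractions with $0\le k<S$ add up to $(M+1)S/(M+S)\le\min(S,M+1)$.

(iii) The case $n=1$ is clear. Let $n>1$ and $x\le z$. By (i), $(n-1)R_{\alpha+\delta_x}\le1$, so $h_{n-1}(\alpha+\delta_x)=0$ by induction. For $x>z$ we have $h_{n-1}(\alpha+\delta_x)\le nG_{\alpha+\delta_x}$. Now use (2.4).

(iv) Truncating a stopping time at $n$ gives the first inequality. For the second, let $T$ attain $h_n^*\ge0$. The numbers $E[\theta-z;T>k]$, $0\le k<n$, add up to $h_n$, and the first is $-d_\alpha$. So one of them is at least $d_\alpha/n$. For that $k$, on $\{T>k\}$, insert an extra observation after stage $k$ and ignore its value. □

By (2.1) and (ii), the jumps of $g_\alpha$ satisfy

$$g_\alpha(z-)=g_\alpha(z)+F\{z\}G_{\alpha+\delta_z}(z)\le\big(1+(M+1)F\{z\}\big)g_\alpha(z).\tag{2.6}$$

We now compare two arms. Write $\Delta=\Delta(\alpha_1,\alpha_2;A_n)$ and $K=\lceil M_2+1\rceil$.

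PROPOSITION 2.2. *Suppose that $n\ge2$, $\lambda>\mu_2$, $nR_2(\lambda)\le1$ and $h_n(\alpha_1;\lambda)>0$. Let $T=T_\lambda$ be the rule for arm 1, and evaluate all functions at $\lambda$. Then*

$$\Delta\ge\Pr(T=n)(d_2-ng_2)-Kg_2E[T;T<n].\tag{2.7}$$

*If also $\lambda>\mu_1$, $n>K$ and $h^*_{n-K}(\alpha_1;\lambda)\ge0$, then*

$$\Delta\ge\Pr(T=n)(d_2-ng_2)+\nu\,(d_1/n-g_2)-Kg_2E[T;1<T<n],\tag{2.8}$$

*where $\nu\in[1,K]$ does not depend on $\lambda$.*

PROOF. Let $\sigma$ be a best strategy among those starting with arm 2. Suppose it selects arm $i$ a total of $N_i$ times, so that its expected payoff is $E(N_1\theta_1+N_2\theta_2)$. Let $S\in\{1,\dots,n\}$ be the length of its initial run on arm 2, and put $\nu=E\min(S,K)$.

Define a new strategy. It first selects arm 1 exactly $T\ge1$ times. It then imitates $\sigma$ from the beginning, answering the first $T$ requests for arm 1 with the stored observations, until its own $n$ stages are used. It selects arm 1 a total of $\max(T,N_1)$ times. Hence

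$$\Delta\ge E[(T-N_1)^+(\theta_1-\lambda)]-E[(T-N_1)^+(\theta_2-\lambda)].\tag{2.9}$$

Given all the $Y_k$, the variable $\min(T,N_1)$ is a stopping time for arm 1 bounded by $n-S$. So the first expectation in (2.9) is at least $h_n(\alpha_1)-Eh_{n-S}(\alpha_1)\ge0$. Under the additional hypotheses it is at least $\nu d_1/n$, by Proposition 2.1(iv).

Split the second expectation according to the value of $T$.

On $\{T=n\}$ we have $(T-N_1)^+=N_2$. Given all the $X_k$, this is a stopping time for arm 2 with values in $[1,n]$. The contribution is at most $\Pr(T=n)h_n^*(\alpha_2)\le\Pr(T=n)(ng_2-d_2)$.

The event $\{1<T<n\}$ contributes at most $E[T;1<T<n]\,G_2$, and $G_2\le Kg_2$.

The event $\{T=1\}$ contributes $\Pr(T=1)E[\theta_2-\lambda;S=n]$. If none of $Y_1,\dots,Y_n$ exceeds $\lambda$, the posterior mean of $\theta_2$ is below $\lambda$. So Proposition 2.1(ii) bounds this contribution by $\Pr(T=1)\nu g_2$. Both inequalities follow. □

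The next result controls the error terms. It says that after one observation above $z$, on average over $\lambda$, little time is spent on an arm that is later abandoned. Put

$$m_n(\alpha;z)=E\max_{k\le n}(z-X_k)^+\ \ge\ d_\alpha(z).$$

PROPOSITION 2.3. *Let $\mu<z<x$, $\beta=\alpha+\delta_x$ and $0<\eta<1$. Let $T_\lambda$ be the rule for $\beta$ with horizon $n\ge1$. Then*

$$nG_\beta(z)-n\int_z^\infty\Pr(T_\lambda=n)\,d\lambda\le C\Big\{\eta\,nG_\beta(z)+\eta^{-3}\big[m_n(\alpha;z)+x-z+ng_\alpha(z)\big]\Big\}.$$

The proof is in the Appendix. By (2.5), the left side is the sum of the two nonnegative quantities

$$nG_\beta(z)-h_n(\beta;z)\qquad\text{and}\qquad\int_z^\infty E[T_\lambda;T_\lambda<n]\,d\lambda,$$

so the bound holds for each of them.

We measure how far $z$ lies in the upper tail by

$$s_n(\alpha;z)=\frac{\bar F(z)\,m_n(\alpha;z)+E(X_1-z)^+}{d_\alpha(z)} .$$

Since $m_n\ge d_\alpha$ and $m_n$ is 1-Lipschitz in $z$, this quantity is nonincreasing in $z$ and is at least $\bar F(z)$.

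THEOREM 2.1. *There is $s_0>0$, depending only on $M_1$ and $M_2$, with the following property. Let $0<\gamma\le1/(M_1+1)$ and $z>\max(\mu_1,\mu_2)$. Suppose that*

$$nR_1(z)\ge1+\gamma,\qquad nR_2(z)\le1-\gamma,\qquad s_n(\alpha_1;z)\le s_0\gamma^8,$$

*and that at least one of the following holds:*

(a) $ng_2(z)\le(1-\gamma)d_1(z)$;

(b) *$\alpha_1$ has no mass above $z+s_0\gamma^2d_1(z)$.*

*Then arm 1 is uniquely optimal in $(\alpha_1,\alpha_2;A_n)$.*

PROOF. Write $s=s_n(\alpha_1;z)$. Since $d_1(z)\le ng_1(z)\le ns\,d_1(z)$, we have $n\ge1/s>K$ when $s_0$ is small.

Let $z'=\inf\{\lambda\ge z:nR_1(\lambda)\le1+\gamma\}$ and $d=d_1(z')$. If $z'>z$, then $F_1\{z'\}\le s$. So by (2.6), in every case,

$$1+\gamma-Cs\le nR_1(z')\le1+\gamma .$$

Let $h_n$ and $T_\lambda$ refer to arm 1. For $\lambda\ge z'$, Proposition 2.1(iii) gives $T_\lambda\le1$ on $\{X_1\le z'\}$. When $T_\lambda\ge1$ and $X_1=x$, the variable $T_\lambda-1$ is the rule for $\alpha_1+\delta_x$ with horizon $n-1$.

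Apply Proposition 2.3 at level $z'$, with horizon $n-1$ and $\eta=s^{1/4}$, and integrate over $x>z'$ against $F_1$. Since $ng_1(z')\le2d$, the right side integrates to at most $C(\eta+\eta^{-3}s)d\le Cs^{1/4}d$. Using (2.4) and $g_1(z')\le sd$, we obtain

$$h_n(z')\ge-d+(n-1)g_1(z')-Cs^{1/4}d\ge(\gamma-Cs^{1/4})d.\tag{2.10}$$

Using $T\le2(T-1)$ for $T\ge2$, we also obtain

$$q:=\int_{z'}^\infty E[T_\lambda;1<T_\lambda<n]\,d\lambda\le Cs^{1/4}d.\tag{2.11}$$

Let $z''$ be the zero of $h^*_{n-K}$. By Proposition 2.1(iv), $h_n\le h_{n-K}+Ksd$ on $[z',\infty)$. For small $s_0$, (2.10) therefore gives $\ell:=z''-z'>0$, and we have $h_n(z'')\le Ksd$. Put $p=n\int_{z'}^{z''}\Pr(T_\lambda=n)\,d\lambda$. By (2.5), $h_n(z')-h_n(z'')\le\ell+q+p$. Hence, for small $s_0$,

$$p+\ell\ge\gamma d/2.\tag{2.12}$$

Inequality (2.8) holds for every $\lambda\in[z',z'')$. Multiply it by $n$ and integrate. Since $d_i$ increases and $g_2$ decreases,

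$$n\ell\Delta\ge p(d_2-ng_2)+\ell\nu(d_1-ng_2)-Kng_2\,q,$$

with all functions evaluated at $z'$.

In case (a), $ng_2\le(1-\gamma)d_*$, where $d_*=\min(d_1,d_2)$. So $n\ell\Delta\ge d_*[\gamma(p+\ell)-Kq]$.

In case (b), $z''$ does not exceed the top of the support of $\alpha_1$, so $\ell\le s_0\gamma^2d$. Also $n\ell\Delta\ge d_2[\gamma(p+\ell)-(K+1)\ell-Kq]$.

By (2.11) and (2.12), each bracket is at least $\gamma^2d\,(\frac12-Cs_0^{1/4})$, which is positive for small $s_0$. □

The next theorem deals with an arm that has already yielded an observation above $z$.

THEOREM 2.2. *For $0<\gamma<1$ there is $C_\gamma$, depending only on $\gamma$, $M_1$ and $M_2$, with the following property. If $n\ge2$, $x>z>\max(\mu_1,\mu_2)$, $nR_2(z)\le1-\gamma$ and*

$$nG_{\alpha_1+\delta_x}(z)\ge C_\gamma\big[m_n(\alpha_1;z)+x-z+ng_1(z)\big],$$

*then $\Delta(\alpha_1+\delta_x,\alpha_2;A_n)>0$, and so $c_n\le x$.*

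PROOF. Let $\beta=\alpha_1+\delta_x$ and $G=G_\beta(z)$. Choose $\eta$, and then $C_\gamma$, so that the bound in Proposition 2.3 is at most $\gamma nG/(4K)$. Then

$$n\int_z^\infty\Pr(T_\lambda=n)\,d\lambda\ge\frac{nG}2,\qquad\int_z^\infty E[T_\lambda;T_\lambda<n]\,d\lambda\le\frac{\gamma nG}{4K}.$$

Both integrands vanish outside the bounded interval $\{\lambda\ge z:h_n(\beta;\lambda)>0\}$. Let $\ell$ be its length. Integrating (2.7) over it gives $n\ell\,\Delta(\beta,\alpha_2;A_n)\ge d_2(z)\gamma nG/4>0$. □

**3. Break-even observations for long horizons.** Let $U\le\infty$ be the top of the support of $\alpha$. We use three conditions.

(A) $\alpha$ has no atom at $U$. Moreover, either the support is bounded below, or $U=\infty$ and $\bar F(z)\log\bar F(2z)\to0$ as $z\to\infty$.

(B) $U=\infty$, $z^8\bar F(z)\log\bar F(2z)\to0$ and $E(X_1-z)^+=O(z\bar F(z))$.

(W) The support is bounded, and $\alpha((U-t,U])\sim at^\rho$ as $t\downarrow0$, for some $a,\rho>0$.

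Each of (B) and (W) implies (A), and all three are preserved by observations below $U$. Condition (A) holds for every nonatomic $F$ on $[0,\infty)$ with finite mean, however irregular. Condition (B) holds for normal, exponential, lognormal and Poisson $F$.

Under (A), $R_\alpha$ is positive on $(\mu,U)$ by (2.3), and it tends to 0 at $U$. For real $t>0$ define

$$z_t=z_t(\alpha)=\inf\{z>\mu:tR_\alpha(z)\le1\}.$$

Then $z_t<U$ and $tR_\alpha(z_t)\le1$. As $t\to\infty$ we have $z_t\uparrow U$ and, by (2.6), $tR_\alpha(z_t)\to1$.

PROPOSITION 3.1. (i) *Under* (A), *$s_n(\alpha;z)\to0$ as $z\uparrow U$, uniformly in $n$ with $nR_\alpha(z)\le2$. Under* (B) *it is $o(z^{-8})$.*

(ii) *If $\alpha_1$ and $\alpha_2$ satisfy* (A) *with the same $U$, and $\limsup_{z\uparrow U}R_2(z)/R_1(z)<1$, then arm 1 is uniquely optimal for all large $n$.*

(iii) *The same conclusion holds for any $\alpha_1,\alpha_2$ whose supports have tops $U_1>U_2$.*

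PROOF. (i) If the support is bounded below, then $m_n/d_\alpha$ stays bounded and $s_n\to0$. In general, in the urn scheme of Blackwell and MacQueen (1973), observation $k+1$ is a fresh draw from $F$ with probability $M/(M+k)$, and otherwise repeats an earlier value. Hence

$$m_n(\alpha;z)\le(1+M+M\log n)\,E(z-X_1)^+.\tag{3.1}$$

If $U=\infty$, then (2.3) gives $\bar F(2z)=O(R_\alpha(z))$, so $n=O(1/\bar F(2z))$. Thus
$$s_n=O\big(\bar F(z)|\log\bar F(2z)|+E(X_1-z)^+/z\big),$$
which proves the remaining claims.

(ii) Take $\gamma$ small and $z=z_{n/(1+2\gamma)}(\alpha_1)$. Then $nR_1(z)\to1+2\gamma$, and eventually $nR_2(z)\le1-2\gamma$. Apply Theorem 2.1. Condition (b) holds eventually if $U<\infty$. Condition (a) holds eventually if $U=\infty$, because $d_2/d_1\to1$.

(iii) Fix $\lambda\in(U_2,U_1)$, so that $g_2(\lambda)=0$. For some $k$, the posterior mean of arm 1 after $k$ observations exceeds $\lambda$ with positive probability. Hence $h_n(\alpha_1;\lambda)>0$ for large $n$. The numbers $E[\theta_1-\lambda;T_\lambda>k]$, $0\le k<n$, then have a positive sum. They are nondecreasing in $k$, because $T_\lambda$ stops early only at posterior means at most $\lambda$. So the last is positive, $\Pr(T_\lambda=n)>0$, and (2.7) gives $\Delta>0$. □

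THEOREM 3.1. *Let $\alpha$ satisfy* (A). *Let $\alpha_1=\alpha+\sum_1^j\delta_{x_i}$ and $\alpha_2=\alpha+\sum_1^k\delta_{y_i}$, where all $x_i,y_i<U$. In each of the following cases, arm 1 is uniquely optimal in $(\alpha_1,\alpha_2;A_n)$ for all large $n$:*

(i) $j<k$;

(ii) *$j=k$, $U<\infty$ and $(U-\mu_1)\prod_1^j(U-x_i)<(U-\mu_2)\prod_1^j(U-y_i)$;*

(iii) *$j=k$,* (B) *holds and $\mu_1>\mu_2$.*

PROOF. Let $z<U$ exceed $\mu$ and all the $x_i$ and $y_i$. Let $(\theta,X_1)$ refer to $\alpha$. Independently of it and of each other, let $\Gamma_0$ be gamma with shape $M+1$, and let $\Gamma_1,\Gamma_2,\dots$ be standard exponential. Put $Q=\Gamma_0(\theta-z)^+1\{X_1>z\}$ and, for $w_i>0$,

$$\psi(w_1,\dots,w_j)=E\Big(Q-\sum_1^jw_i\Gamma_i\Big)^+=\frac1{\prod w_i}\int_{\mathbb R_+^j}E\Big(Q-\sum t_i\Big)^+e^{-\sum t_i/w_i}\,dt.\tag{3.2}$$

The mean under $\alpha_1+\delta_u$ is distributed as $(\Gamma_0\theta_{\alpha+\delta_u}+\sum_1^j\Gamma_ix_i)/\sum_0^j\Gamma_i$. This ratio is independent of its denominator, whose expectation is $M+j+1$. Integrating over $u>z$ gives

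$$g_1(z)=\frac{M}{(M+j)(M+j+1)}\,\psi(z-x_1,\dots,z-x_j),\tag{3.3}$$

and there is a similar formula for $g_2$.

Suppose $U<\infty$, and let $z\uparrow U$. For every $j$ we have $EQ^{j+2}\le(M+j+2)(U-z)EQ^{j+1}$. Where the integrand in (3.2) is nonzero, the exponential lies between $1-Q/\min w_i$ and 1. Therefore

$$R_1(z)\sim\frac{M\,EQ^{j+1}}{(M+j)(M+j+1)(j+1)!}\cdot\frac1{(U-\mu_1)\prod(U-x_i)} .$$

So $R_2/R_1$ tends to 0 in case (i), and to a limit below 1 in case (ii). Proposition 3.1(ii) applies.

Suppose $U=\infty$. By (3.2), $\psi$ is nonincreasing and $\psi\prod w_i$ is nondecreasing in each $w_i$. So in case (i),

$$\psi(z-y_1,\dots,z-y_k)\le\psi(z-y_1,\dots,z-y_j)\sim\psi(z-x_1,\dots,z-x_j).$$

The coefficient in (3.3) decreases strictly with $j$, and $d_2/d_1\to1$. Again Proposition 3.1(ii) applies.

In case (iii), $R_2/R_1\to1$ and we need a second term. Put $\Psi(v)=\psi(zv)$ for $v\in(0,\infty)^j$, and let $\mathbf 1=(1,\dots,1)$. Near $\mathbf1$, the second derivatives in $v$ of the density $\prod v_i^{-1}e^{-t_i/v_i}$ are $O(e^{-\sum t_i/2})$. So those of $\Psi$ are $O(\Psi(2\cdot\mathbf1))=O(\Psi(\mathbf1))$, uniformly in $z$. Write $r=(\theta-z)^+1\{X_1>z\}/z$ and $\Gamma_+=\sum_1^j\Gamma_i$. Taylor's formula and symmetry give

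$$\psi(z-x_1,\dots,z-x_j)=\Psi(\mathbf1)+\frac Hz\sum x_i+O\Big(\frac{\Psi(\mathbf 1)}{z^{2}}\Big),\qquad H=\frac zj\,E[\Gamma_+;\Gamma_+<\Gamma_0r].$$

We claim that $\Psi(\mathbf1)=O(H)$. Conditioning on $r$ shows that $H$ is at least a constant multiple of $zE\min(r,1)^{j+1}$, and that

$$\Psi(\mathbf1)=zE(\Gamma_0r-\Gamma_+)^+=O\big(zE\min(r,1)^{j+1}+zE(r-1)^+\big).$$

By (B), $E(r-1)^+\le E(X_1-2z)^+/z=O(\bar F(2z))$. By (2.1),
$$\Pr(r\ge\tfrac12)\ge\bar F(2z)\Pr(V\le\tfrac15)\Pr(\theta_\alpha\ge-z/2).$$
Hence $E(r-1)^+=O(E\min(r,1)^{j+1})$, and the claim follows.

Since $\sum x_i>\sum y_i$, there are $b>0$ and $\lambda_0>0$ such that $g_1(\lambda)\ge(1+4b/\lambda)g_2(\lambda)$ for $\lambda\ge\lambda_0$. Take

$$z=\inf\{\lambda\ge\lambda_0:nR_1(\lambda)\le1+2b/\lambda\},\qquad\gamma=b/z .$$

Then $z\to\infty$ with $n$. Because $F\{z\}=o(1/z)$, (2.6) gives $1+\gamma\le nR_1(z)\le1+2\gamma$ for large $n$. It follows that

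$$ng_2(z)\le\frac{1+2\gamma}{1+4\gamma}\,d_1(z)\le(1-\gamma)d_1(z)<(1-\gamma)d_2(z).$$

Finally, $s_n(\alpha_1;z)=o(\gamma^8)$ by Proposition 3.1(i). Theorem 2.1 applies with condition (a). □

Under (A), all observations are almost surely below $U$. So for identical arms and fixed $m$, with probability tending to 1, an optimal strategy selects each arm once in each of the first $m$ pairs of stages. The next theorem says how large the first observation must be to break this pattern.

THEOREM 3.2. *Let $\alpha_1=\alpha_2=\alpha$ satisfy* (A), *and let $0<\gamma<1$. There is a constant $C'$, depending only on $\gamma$ and $M$, such that for all large $n$,*

$$z_{(1-\gamma)n}\le c_n\le z_{(1+\gamma)n}+C'\,(z_{(1+\gamma)n}-\mu)\Big(\frac{\log n}n\Big)^{1/(M+1)} .$$

PROOF. For the lower bound we may take $\gamma$ small, since $z_t$ is nondecreasing in $t$. Let $z=z_{(1-\gamma)n}$ and $\beta=\alpha+\delta_z$. Then $nR_\alpha(z)\to1/(1-\gamma)>1+\gamma$. By Proposition 2.1(i),

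$$nR_\beta(z)\le\frac{M+1}{(M+2)(1-\gamma)}\le1-\gamma .$$

Since $d_\beta(z)<d_\alpha(z)$, Theorem 2.1 applies to $(\alpha,\beta;A_n)$ with condition (a). Thus $\Delta(\alpha+\delta_z,\alpha;A_n)<0$, and $c_n\ge z$.

For the upper bound, let $z=z_{(1+\gamma)n}$ and $d=z-\mu$, and let $x$ be the asserted bound. Then $nR_\alpha(z)\le1-\gamma/2$. For large $n$ we have $x-z\le d$, so (2.3) gives

$$nG_{\alpha+\delta_x}(z)\ge\frac{(C')^{M+1}}{2^M(M+1)}\,d\log n .$$

By (3.1), $m_n(\alpha;z)+x-z+ng_\alpha(z)\le Cd\log n$ for large $n$. Theorem 2.2 applies if $C'$ is large enough. □

We turn to different arms. Under (W), put

$$\kappa=M+\rho,\qquad D=U-\mu,\qquad\Pi=\exp\Big\{-\int\log(U-y)\,\alpha(dy)\Big\},\qquad I=\frac{a\,\Pi\,B(M+1,\rho+1)}{MD},$$

where $B$ is the beta function. Condition (W) makes $\Pi$ finite and positive. For $t\ge1$ let

$$J(t)=\frac1{B(\rho,M+2)}\int_0^1\frac{y^{\rho-1}(1-y)^{M+2}}{t-y}\,dy .$$

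The function $J$ is continuous and strictly decreasing, with $J(1)=1$ and $tJ(t)\to(M+2)/(\kappa+2)$ as $t\to\infty$.

PROPOSITION 3.2. *Assume* (W), *and let $\varepsilon=U-z\downarrow0$. Then $R_\alpha(z)\sim I\varepsilon^{\kappa+1}$. Moreover, uniformly in $w=U-x\ge\varepsilon$,*

$$R_{\alpha+\delta_x}(z)\sim\frac{M+1}{M+2}\,J\Big(\frac w\varepsilon\Big)\frac{MD}{MD+w}\,R_\alpha(z).$$

PROOF. Let $\theta=\theta_\alpha$. The identity of Cifarelli and Regazzini (1990) states that, for $t>0$,
$$E(t+U-\theta)^{-M}=\exp\Big\{-\int\log(t+U-y)\,\alpha(dy)\Big\}.$$
Letting $t\downarrow0$ gives $E(U-\theta)^{-M}=\Pi<\infty$. In particular, $\Pr(\theta>z)=o(\varepsilon^M)$.

For $\theta\le z<u\le U$ we have $(u-z)/(u-\theta)\le\varepsilon/(U-\theta)$. So by dominated convergence, uniformly in $u\in(z,U]$,

$$E\Big[\Big(\frac{u-z}{u-\theta}\Big)^M;\theta\le z\Big]=\Pi(u-z)^M+o(\varepsilon^M).\tag{3.4}$$

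By (2.1) and (2.2), it follows that

$$G_{\alpha+\delta_u}(z)=\frac{\Pi(u-z)^{M+1}}{M+1}+o(\varepsilon^{M+1}).\tag{3.5}$$

Next represent the mean under $\alpha+\delta_x+\delta_u$ by applying (2.1) first with $x$ and then with $u$. On $\{\theta\le z\}$, use (2.2) with $M+1$ in place of $M$, then the elementary identity

$$E\big[\{(1-V)(u-x)+V(u-\theta)\}^{-M-1}\mid\theta\big]=(u-x)^{-1}(u-\theta)^{-M},$$

and then (3.4), noting that $(u-z)/(u-x)\le\varepsilon/w$. On $\{\theta>z\}$, the mean can exceed $z$ only if the weight of $x$ is below $\varepsilon/w$. This weight is $\mathrm{Beta}(1,M+1)$ and independent of $\theta$, so the contribution is at most $(M+1)\varepsilon^2\Pr(\theta>z)/w$. Hence, uniformly,

$$G_{\alpha+\delta_x+\delta_u}(z)=\frac{\Pi(u-z)^{M+2}}{(M+2)(u-x)}+o\Big(\frac{\varepsilon^{M+2}}w\Big).\tag{3.6}$$

Integrate (3.5) against $\alpha/M$ and (3.6) against $\alpha/(M+1)$, over $u=U-\varepsilon y$ with $0\le y<1$. In the variable $y$, the measure $\varepsilon^{-\rho}\alpha$ converges weakly to $a\rho y^{\rho-1}dy$. The functions $t(1-y)^{M+2}/(t-y)$, $t\ge1$, are uniformly Lipschitz and lie between $(1-y)^{M+2}$ and 1. So, uniformly in $w$,

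$$g_\alpha(z)\sim ID\,\varepsilon^{\kappa+1},\qquad g_{\alpha+\delta_x}(z)\sim\frac M{M+2}J(w/\varepsilon)\,g_\alpha(z).$$

Finally, $d_\alpha(z)\to D$ and $d_{\alpha+\delta_x}(z)\sim(MD+w)/(M+1)$. □

THEOREM 3.3. *Let $\alpha_1$ and $\alpha_2$ satisfy* (W) *with the same $U$. For all large $n$, the arm with the smaller $\kappa_i$ is uniquely optimal. If $\kappa_1=\kappa_2$, the same is true of the arm with the larger $I_i$. Put $w_n=U-c_n$ and $\varepsilon_n=(nI_2)^{-1/(\kappa_2+1)}$.*

(i) *If $\kappa_1<\kappa_2$, then $w_n>0$ for large $n$, and*

$$w_n(w_n+M_1D_1)\sim\frac{M_1(M_1+1)D_1I_1}{(\kappa_1+2)I_2}\,\varepsilon_n^{\kappa_1+1-\kappa_2}.\tag{3.7}$$

*Thus $c_n$ tends to $U$, to a finite limit below $U$, or to $-\infty$, according as $\kappa_2-\kappa_1$ is less than, equal to, or greater than 1.*

(ii) *If $\kappa_1=\kappa_2$, then $w_n\sim t^*\varepsilon_n$, where $t^*$ is the least $t\ge1$ with $(M_1+1)I_1J_1(t)\le(M_1+2)I_2$.*

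(iii) *If $\kappa_1>\kappa_2$, then $c_n\to U$.*

PROOF. The assertions about the optimal arm follow from Propositions 3.1(ii) and 3.2.

For (i) and (ii) we use levels $z=U-v\varepsilon_n$ with $v>0$ fixed, so that $nR_2(z)\to v^{\kappa_2+1}$. Let $\beta=\alpha_1+\delta_x$, where $x\le z$ may depend on $n$. Then $d_\beta(z)$ is bounded away from 0, and $m_n(\beta;z)/d_\beta(z)$ is bounded, uniformly in $x$. So $s_n\to0$ for both $\beta$ and $\alpha_2$, and both eventually satisfy condition (b) of Theorem 2.1. Consequently, if $nR_\beta(z)$ and $nR_2(z)$ have limits on opposite sides of 1, the arm with the larger limit is eventually uniquely optimal in $(\beta,\alpha_2;A_n)$.

(i) Fix $t>0$ with $t\ne1$. Choose $w>0$ so that $w(w+M_1D_1)$ equals $t$ times the right side of (3.7), and let $x=U-w$. Since $\kappa_1<\kappa_2$, we have $w/\varepsilon_n\to\infty$. Proposition 3.2 gives $nR_\beta(z)\to v^{\kappa_1+2}/t$. If $t<1$, take $v$ slightly below 1 to conclude that eventually $w_n\ge w$. If $t>1$, take $v$ slightly above 1 to conclude that eventually $w_n\le w$.

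(ii) Let $x=U-t\varepsilon_n$. For $t>1$ and $v<t$,

$$nR_\beta(z)\to v^{\kappa_2+1}\,\frac{(M_1+1)I_1J_1(t/v)}{(M_1+2)I_2}.$$

Take $v$ near 1 as in (i). This shows that eventually $w_n\le t\varepsilon_n$ if $t>t^*$, and $w_n\ge t\varepsilon_n$ if $1<t<t^*$.

For $t<1$, take $t<v<1$. By (2.3), $nG_\beta(z)$ is at least a constant multiple of $n\varepsilon_n^{M_1+1}$, which tends to infinity. The quantity $m_n(\alpha_1;z)+x-z+ng_1(z)$ stays bounded. So Theorem 2.2 gives $w_n\ge t\varepsilon_n$ eventually.

(iii) For fixed $x<U$, Propositions 3.2 and 3.1(ii) show that arm 2 is eventually uniquely optimal in $(\alpha_1+\delta_x,\alpha_2;A_n)$. For fixed $x>U$, Proposition 3.1(iii) shows that arm 1 is. □

EXAMPLE 3.1. Let $F$ be uniform on $[0,1]$. For $\alpha=MF$ we have $a=M$, $\rho=1$, $\Pi=e^M$ and $I=2e^M/\{(M+1)(M+2)\}$. If $\alpha_1=MF$ and $\alpha_2=(M+1)F$, then the right side of (3.7) is $M/(2e)$, and

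$$\lim_{n\to\infty}c_n=1-\tfrac14\Big(\sqrt{M^2+8M/e}-M\Big).$$

For $M=1$ this is about $0.754$.

Now give both arms the parameter $F$. Suppose arm 1 has yielded $0.99$ and $0.01$, and arm 2 has yielded $0.8$ twice. The posterior means are $0.5$ and $0.7$, but the two products in Theorem 3.1(ii) are $0.00495$ and $0.012$. So arm 1 is uniquely optimal for all large $n$, although it has the smaller mean and the same weight.

The tables of Chattopadhyay (1994) use uniform distributions on $[0,1]$ and $[0.01,1.01]$. For these, Proposition 3.1(iii), applied to $\alpha_1+\delta_x$ and $\alpha_2$, gives $c_n\to1.01$ for all positive $M_1$ and $M_2$.

Table 1 evaluates Theorem 3.2 for four standard distributions.

TABLE 1. *The break-even observation for $\alpha_1=\alpha_2=MF$ as $n\to\infty$; $\varphi$ is the standard normal density*

| $F$ | $R_\alpha(z)\sim$ | Break-even observation |
|---|---|---|
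| Uniform on $[0,1]$ | $\dfrac{2e^M(1-z)^{M+2}}{(M+1)(M+2)}$ | $1-c_n\sim\Big[\dfrac{(M+1)(M+2)}{2e^Mn}\Big]^{1/(M+2)}$ |
| Standard normal | $\Gamma(M+1)\varphi(z)z^{-2M-3}$ | $c_n^2=2\log n-(2M+3)\log(2\log n)+\log\dfrac{\Gamma(M+1)^2}{2\pi}+o(1)$ |
| Standard exponential | $\Gamma(M+1)e^{-z}z^{-M-1}$ | $c_n=\log n-(M+1)\log\log n+\log\Gamma(M+1)+o(1)$ |
| $\bar F(x)=x^{-p}$ for $x\ge1$, $p>1$ | $\dfrac{p\,B(M+2,p-1)}{(M+1)z^{p}}$ | $c_n\sim\Big[\dfrac{p\,B(M+2,p-1)\,n}{M+1}\Big]^{1/p}$ |

The last column follows from the middle one by solving for $z_t$ and letting $\gamma\downarrow0$ in Theorem 3.2. In the middle column, the first entry comes from Proposition 3.2. The others come from

$$g_\alpha(z)\sim\frac1{M+1}\int_z^\infty(x-z)^{M+1}x^{-M}\,dF(x).$$

The lower bound in this relation is (2.3). For the upper bound, fix $\eta\in(0,1)$ and use (2.1). By (2.2), the event $\{\theta_\alpha\le\eta z\}$ contributes at most $(1-\eta)^{-M}$ times the right side. Its complement contributes at most

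$$\Pr(\theta_\alpha>\eta z)\,E(X_1-z)^++\bar F(z)G_\alpha(z).$$

The second term is $o(g_\alpha(z))$ by Proposition 2.1(ii). So is the first. Indeed, by (2.3), the ratio $E(X_1-z)^+/g_\alpha(z)$ is bounded in the Pareto case. In the normal and exponential cases it grows at most polynomially, while $\Pr(\theta_\alpha>\eta z)\le2E(X_1-\eta z/2)^+/(\eta z)$ decays faster than every power of $z$.

The table also describes two other quantities. For identical arms $\Delta=0$, so Chattopadhyay's second break-even observation $b$, which leaves $\Delta$ unchanged, has the same defining property as $c$. The one-armed break-even value of Clayton and Berry (1985) is the zero of $h_n^*$. By (2.10) and Proposition 2.1(iii), it lies between $z_{(1-\gamma)n}$ and $z_n$ for large $n$, so it has the same expansions.

## APPENDIX

**Proof of Proposition 2.3.** Unless marked otherwise, $P$, $\theta$ and the $X_k$ refer to $\beta=\alpha+\delta_x$. Put

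$$G=G_\beta(z),\qquad g=g_\alpha(z),\qquad m=m_n(\alpha;z)+x-z,\qquad L=m/\eta^2 .$$

Fix $\lambda\in[z,x]$. Then $\lambda-\mu\le m$. By the representation behind (2.1), each $X_k$ is either $x$ or the $k$th term of a sequence governed by $\alpha$. Hence $E\max_{k\le n}(\lambda-X_k)^+\le m$.

*Truncation.* Let $\xi_k=\min(X_k,x+m)-\lambda$ and $u=E(\xi_1\mid P)\le\theta-\lambda$. If $y\ge x+m$, then $y-\mu\le2(y-z)$, and (2.3) gives $y-z\le2^M(M+1)G_{\alpha+\delta_y}(z)$. Therefore

$$E(\theta-\lambda-u)=E(X_1-x-m)^+\le Cg.\tag{A.1}$$

*A second moment.* Let $y<\lambda$. By (2.1), given $X_1=y$, the mean is distributed as $\theta_\beta-W(\theta_\beta-y)$. Here $W\sim\mathrm{Beta}(1,M+1)$ is independent of $\theta_\beta$ and has density at most $M+1$. The mean exceeds $\lambda$ only if $W<(\theta_\beta-\lambda)^+/(\lambda-y)$. Thus

$$\Pr(\theta>\lambda\mid X_1=y)\le(M+1)G/(\lambda-y).$$

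Writing $\xi_1^-=\max(-\xi_1,0)$, we get

$$E[\xi_1^-;\theta>\lambda]\le(M+1)G,\qquad E[(\xi_1^-)^2;\theta>\lambda]\le(M+1)mG.$$

Also $E[\xi_1^+;\theta>\lambda]=E[u;\theta>\lambda]+E[\xi_1^-;\theta>\lambda]\le(M+2)G$, and $\xi_1^+\le2m$. Hence

$$E[\xi_1^2;\theta>\lambda]\le CmG.\tag{A.2}$$

*A good event.* Kingman's (1962) inequality states that a random walk started at 0, whose increments have mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$. On $\{u>0\}$, apply it conditionally on $P$ to

$$\zeta=\sup_{k\ge0}\sum_{i=1}^k(u/2-\xi_i).$$

With Markov's inequality this gives $u\Pr(\zeta>L\mid P)\le E(\xi_1^2\mid P)/L$. Define

$$\mathcal H=\{u>4(M+1)L/n,\ \zeta\le L\}.$$

By (A.1) and (A.2),

$$b:=E[(\theta-\lambda)^+;\mathcal H^c]\le C\,(g+L/n+\eta^2G).\tag{A.3}$$

Let $Z_k=\sum_1^k(X_i-\lambda)$. On $\mathcal H$ we have $Z_k\ge ku/2-L$ for all $k$. In particular $Z_k\ge-L$ for all $k$, and $Z_k>ML\ge M(\lambda-\mu)$ for $k\ge n/2$. The latter inequality says that the posterior mean exceeds $\lambda$. So

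$$\{n/2\le T_\lambda<n\}\subset\mathcal H^c.\tag{A.4}$$

*Early stopping.* The rule $T_\lambda$ minimizes

$$nG_\beta(\lambda)-E[T(\theta-\lambda)]=E[T(\lambda-\theta)^+]+E[(n-T)(\theta-\lambda)^+].$$

Compare it with the rule $T$ that stops at the first $k$ with $Z_k<-L$, or at $n$ if that comes sooner. By Wald's identity, given $P$,

$$E[T(\lambda-\theta)^+]=E[-Z_T;\theta<\lambda]\le L+m\le2L .$$

Also $T=n$ on $\mathcal H$. So the minimum is at most $2L+nb$, which implies $E[(\theta-\lambda)^+;T_\lambda<n/2]\le4L/n+2b$. With (A.3) and (A.4), we get, for every $\lambda\in[z,x]$,

$$E[(\theta-\lambda)^+;T_\lambda<n]\le b^*:=C\,(g+L/n+\eta^2G).$$

*Integration over $\lambda$.* Put $\varepsilon=\eta(x-z)$. The last bound gives $\Pr(T_\lambda=n)\ge\Pr(\theta>\lambda+\varepsilon)-b^*/\varepsilon$. Hence

$$\int_z^x\Pr(T_\lambda=n)\,d\lambda\ge G_\beta(z+\varepsilon)-G_\beta(x)-b^*/\eta .$$

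By (2.1) and Proposition 2.1(ii), $G_\beta(x)\le G_\alpha(z)\le(M+1)g$. The event $\{V\le1-\eta\}$ has probability $(1-\eta)^M$, and conditionally on it $V$ has the law of $(1-\eta)V$. Restricting to this event in (2.1) gives

$$G_\beta(z+\varepsilon)=E\big((1-\eta)(x-z)-V(x-\theta_\alpha)\big)^+\ge(1-\eta)^{M+1}G .$$

Altogether,

$$G-\int_z^\infty\Pr(T_\lambda=n)\,d\lambda\le C\big\{\eta G+\eta^{-3}(m/n+g)\big\}.$$

Multiplying by $n$ completes the proof. □
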